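\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption (S)}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\scv}{SCV}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\large\bf THE EXACT THRESHOLD FOR STABILIZED\\[2pt]
CROSS-VALIDATION IN DENSITY DECONVOLUTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
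Stabilized cross-validation (SCV) tunes the smoothness-penalized deconvolution estimator by using $n$ observations to estimate its mean integrated squared error (MISE) at a sample size $m\le n$. For normal errors, the criterion was known to be uniformly consistent when $m\le n^{1/2-\delta}$ and the penalty lies within constant factors of a prescribed sequence. We show that this statement holds for all $m\le n$, and we then find the exact range of $m$ for a stronger one. Let the penalty range over $[n^{-A},1]$, $A>1$. For every square-integrable target, the criterion approximates a shift of the MISE with vanishing relative error in probability if and only if $m=o(n/(\log n)^{3/4})$. The same condition is necessary and sufficient for consistency of the selected estimate. Almost sure approximation costs a further factor $(\log\log n)^{1/2}$, which cannot be removed. At and above the threshold, the exponent of the selected penalty is governed by a last passage time of Brownian motion, and for ordinary cross-validation it obeys an arcsine law. For supersmooth errors of order $\beta$, the exponent $3/4$ becomes $1-1/(2\beta)$.

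\vspace{9pt}
\noindent{\it Key words and phrases:}
Arcsine law, cross-validation, deconvolution, penalty parameter, supersmooth error, U-statistic
\end{quotation}

\tableofcontents

\section{Introduction}

Let $Y_1,Y_2,\dots$ be independent copies of $Y=X+E$, where $X$ and $E$ are independent, the density $g$ of $E$ is known, and the density $f$ of $X$ is to be estimated from the first $n$ observations. The data have density $h=g*f$. The smoothness-penalized deconvolution (SPeD) estimator of Yang et al.\ (2020) and Kent and Ruppert (2024) inverts this convolution under a roughness penalty with weight $\alpha$. We are concerned with choosing $\alpha$ from the data.

Kent (2024) found in simulations that ordinary cross-validation often selects an $\alpha$ that is far too small, frequently the left endpoint of the search interval. His remedy is the stabilized criterion $\scv_n(\alpha,m)$, whose mean $R(\alpha,m)$ is a shift of the MISE at sample size $m$. Write $b_m$ for a prescribed order of the penalty and $r_m$ for the corresponding rate of the MISE. His main theorem states that, for $0<\lambda<\mu$,
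\begin{equation}\label{eq:kent}
\sup_{\lambda b_m\le\alpha\le\mu b_m}|\scv_n(\alpha,m)-R(\alpha,m)|=o(r_m)\quad\text{almost surely,}
\end{equation}
provided that $n(b_mr_m)^2=n^\delta$ for some $\delta>0$. In his examples of normal and Cauchy errors, this means $m=n^{(1-\delta)/2}$.

That theorem leaves open how much stabilization is needed. We will see that \eqref{eq:kent} holds for any error density once $nb_mr_m^2/\log\log n\to\infty$, and that in the normal and Cauchy examples it holds all the way up to $m=n$, which is ordinary cross-validation. So \eqref{eq:kent} does not separate the two criteria. To separate them we search the whole interval $[n^{-A},1]$, which requires no knowledge of $f$, and measure the error of the criterion relative to the MISE itself.

For this stronger property we find the exact threshold. Suppose that the characteristic function of $E$ decays like $\exp(-\mathrm{const}\cdot|t|^\beta)$. Theorem~\ref{thm:threshold} shows that, for every $f\in L_2$, the condition
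\[
m=o\big(n/(\log n)^{1-1/(2\beta)}\big)
\]
is equivalent to each of the following, in probability: uniform relative consistency of the criterion, asymptotic optimality of its minimizer, and consistency of the resulting density estimate. The theorem also locates the almost sure threshold. Theorem~\ref{thm:limit} gives the limit law when the condition fails. For example, with normal errors, a second-derivative penalty and the interval $[n^{-2},1]$, the error of the ordinary cross-validated estimate diverges with limiting probability $1-\pi^{-1}\arcsin(2^{-7/4})\approx0.90$, whatever $f$ is.

Cross-validation in deconvolution goes back to Stefanski and Carroll (1990) and Hesse (1999). Hall and Meister (2007) proved its asymptotic optimality for a ridge estimator when the characteristic function of the error decays polynomially. For supersmooth errors, Comte, Rozenholc and Taupin (2006) bound the expected loss of a projection estimator whose penalty exceeds the order of the variance when $\beta>1/3$; for normal errors the extra factor is of order up to $\log n$. Their conditions are sufficient ones. Ours are also necessary, but they concern a different estimator, and its loss rather than its expected loss.

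The closest ideas come from Gaussian sequence models, where Cavalier and Golubev (2006) and Golubev (2010) enlarge the unbiased risk estimate so as to dominate its quadratic noise term. Golubev (2010) points out that this term is especially large for Tikhonov regularization, of which SPeD is an instance. This is the mechanism behind our threshold, and we also use the ordering argument of his Lemma~5 for the linear noise term. Lucka et al.\ (2018) study the instability of risk estimators in ill-posed problems, and Li and Werner (2020) meet the exponent $1/2$ in a sufficient condition for a rule based on prediction risk. Arcsine laws arose in model selection, through random walks, in Woodroofe (1982). We know of no earlier necessary and sufficient condition or limit law of the present kind in deconvolution.

\subsection{The Estimator}

We write $\tilde u(t)=\int e^{-itx}u(x)\,dx$ and $\tilde P_n(t)=n^{-1}\sum_j e^{-itY_j}$. Lebesgue norms are $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. As in Kent (2024), we always assume that $f\in L_2$ and that $G=|\tilde g|^2$ is positive almost everywhere. The integer $\nu\ge1$ is the order of the penalized derivative. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $f$, $g$, $\nu$ and $A$, but not on $n$, $m$ or $\alpha$.

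\begin{definition}
For $\alpha>0$, let
\[
w_\alpha(t)=\frac1{G(t)+\alpha t^{2\nu}},\qquad H_\alpha=Gw_\alpha,\qquad d_\alpha=H_\alpha w_\alpha,\qquad a_\alpha=(2-H_\alpha)w_\alpha .
\]
The \emph{SPeD estimator} $f_n^\alpha$ has Fourier transform $\overline{\tilde g}\,w_\alpha\tilde P_n$. Its mean is denoted by $f^\alpha$, and its MISE at sample size $m$ by $M(\alpha,m)=\E\|f_m^\alpha-f\|^2$. We put $M_m^*=\inf_{\alpha>0}M(\alpha,m)$ and
\[
B(\alpha)=\|f^\alpha-f\|^2=\frac1{2\pi}\int(1-H_\alpha)^2|\tilde f|^2,\qquad V(\alpha)=\frac1{2\pi}\int d_\alpha .
\]
\end{definition}

The sharp results concern the following class of errors.

\begin{assumption}
$G$ has no zeros, and $G(t)\sim c_0t^\gamma\exp(-ct^\beta)$ as $t\to\infty$, for some $c_0,c,\beta>0$ and $\gamma\in\mathbb R$.
\end{assumption}

This covers normal ($\beta=2$), Cauchy and logistic ($\beta=1$), and all stable errors. It implies that $\tilde h\in L_1$, so that $h$ is bounded. Under (S) we write $T_\alpha=(c^{-1}\log(1/\alpha))^{1/\beta}$.

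\begin{proposition}\label{prop:basic}
The following hold for every $g$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_1\le\alpha_2$, then $w_{\alpha_1}/w_{\alpha_2}$ and $(1-H_{\alpha_2})/(1-H_{\alpha_1})$ lie in $[1,\alpha_2/\alpha_1]$ for $t\ne0$. Thus $V$ is nonincreasing, $B$ is nondecreasing, and for $\alpha\le1$ we have $B(\alpha)\gtrsim\alpha^2$ and $\|w_\alpha\|_p\lesssim1/\alpha$, $p=1,2,\infty$. Also $B(\alpha)\to0$ as $\alpha\to0$.
\item $M(\alpha,m)=B(\alpha)+(V(\alpha)-\|f^\alpha\|^2)/m$. For $\alpha\le1$, $M(\alpha,m)\asymp B(\alpha)+V(\alpha)/m\gtrsim1/m$.
\end{enumerate}
Under (S), with $T=T_\alpha$ and $\alpha\to0$, we also have the following.
\begin{enumerate}[label=(\roman*),start=3]
\item For each $\delta\in(0,1)$ there is $\eta>0$ such that eventually $G(t)\ge\alpha^{1-\eta}$ for $|t|\le(1-\delta)T$ and $G(t)\le\alpha^{1+\eta}$ for $|t|\ge(1+\delta)T$. The function $\alpha T^{2\nu}w_\alpha(Ts)$ is bounded by $C(1+|s|)^{-2\nu}$ and tends to $s^{-2\nu}\one\{|s|>1\}$ for $|s|\ne1$. In particular, $\|w_\alpha\|_p\lesssim T^{1/p-2\nu}/\alpha$.
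\item $V(\alpha)\sim T^{1-\beta-2\nu}/(\pi c\beta\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
\textbf{Part (i):} The two ratios are read off from the definitions. The bounds follow by comparison with $\alpha=1$, since $B(1)>0$ and $w_1$ is bounded and integrable. The limit follows by dominated convergence.

\noindent\textbf{Part (ii):} The identity follows from Plancherel's theorem and $\var\tilde P_m=(1-|\tilde h|^2)/m$. The quantity $V(\alpha)-\|f^\alpha\|^2=(2\pi)^{-1}\int d_\alpha(1-|\tilde h|^2)$ is at least its positive value at $\alpha=1$. Since $\|f^\alpha\|\le\|f\|$, it is comparable to $V(\alpha)$.

\noindent\textbf{Part (iii):} The bounds on $G$ hold because $G$ is positive and continuous and $\log G(t)\sim-c|t|^\beta$. They give the pointwise limit. For the domination, use $\alpha w_\alpha\le\alpha/G\le\alpha^\eta$ on $|t|\le T/2$ and $\alpha w_\alpha\le t^{-2\nu}$ elsewhere.

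\noindent\textbf{Part (iv):} With $z(t)=G(t)/(\alpha t^{2\nu})$,
\[
\pi\alpha V(\alpha)=\int_0^\infty t^{-2\nu}\frac{z}{(1+z)^2}\,dt .
\]
The integrand is at most $\alpha^\eta$ for $t\le(1-\delta)T$ and at most $\alpha^\eta t^{-4\nu}$ for $t\ge(1+\delta)T$, so these ranges are negligible. On the remaining range, $z\sim z_0:=c_0t^{\gamma-2\nu}e^{-ct^\beta}/\alpha$ and $-z_0'/z_0\sim c\beta t^{\beta-1}$ uniformly, and the values of $z_0$ at the two ends tend to $\infty$ and $0$. Changing variables to $z_0$ gives
\[
\pi\alpha V(\alpha)=(1+O(\delta)+o(1))\frac{T^{1-\beta-2\nu}}{c\beta}\int_0^\infty\frac{dz_0}{(1+z_0)^2}.
\]
The last integral is $1$, and $\delta$ is arbitrary.
\end{proof}

\section{Cross-Validation of the Error}

\subsection{The Stabilized Criterion}

Let $Q_n(t)=\binom n2^{-1}\sum_{j<k}\cos(t(Y_j-Y_k))$, which has mean $|\tilde h(t)|^2$. We state Kent's criterion in the Fourier form of his U-statistic representation (Kent, 2024, Proposition~3).

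\begin{definition}
The \emph{stabilized cross-validation criterion} is
\[
\scv_n(\alpha,m)=\frac{V(\alpha)}m-\frac1{2\pi}\int\Big(a_\alpha+\frac{d_\alpha}m\Big)Q_n .
\]
Ordinary cross-validation is the case $m=n$.
\end{definition}

Since $Ga_\alpha=1-(1-H_\alpha)^2$ and $Gd_\alpha=H_\alpha^2$, the mean of the criterion is $R(\alpha,m)=M(\alpha,m)-\|f\|^2$. We denote its error by $Z_n(\alpha)=\scv_n(\alpha,m)-R(\alpha,m)$, suppressing $m$.

For a real even function $v\in L_1\cap L_\infty$, let $k_v(x)=(2\pi)^{-1}\int e^{itx}v(t)\,dt$ and
\[
\kappa_v(x,y)=k_v(x-y)-k_v*h(x)-k_v*h(y)+\E k_v(Y_1-Y_2).
\]
The kernel $\kappa_v$ is symmetric and \emph{canonical}, meaning that $\E\kappa_v(x,Y)=0$ for all $x$. Put
\[
L_n(v)=\frac2n\sum_{j=1}^n\{k_v*h(Y_j)-\E k_v*h(Y)\},\qquad
U_n(v)=\frac1{n(n-1)}\sum_{j\ne k}\kappa_v(Y_j,Y_k).
\]
Both are linear in $v$, and the Hoeffding decomposition of the error is
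\begin{equation}\label{eq:hoeffding}
Z_n(\alpha)=-L_n(a_\alpha+d_\alpha/m)-U_n(a_\alpha+d_\alpha/m).
\end{equation}

\subsection{Relative Consistency}

Fix $A>1$ and let $\cA_n=[n^{-A},1]$. Let $\alpha_m'$ be the smallest minimizer of $\scv_n(\cdot,m)$ on $\cA_n$, and let
\[
I_n=\|f_n^{\alpha_m'}-f\|^2
\]
be the error of the full-sample estimate with this penalty. Adding a constant to the criterion, even a random one, does not change $\alpha_m'$. In the spirit of Stone (1984), we therefore measure its accuracy as follows.

\begin{definition}
The \emph{uniform relative error} of the criterion is
\[
\Delta_n(m)=\inf_{z\in\mathbb R}\ \sup_{\alpha\in\cA_n}\frac{|\scv_n(\alpha,m)-z-M(\alpha,m)|}{M(\alpha,m)} .
\]
\end{definition}

For $\alpha_1,\alpha_2\in\cA_n$, the definition gives
\begin{equation}\label{eq:pair}
|Z_n(\alpha_1)-Z_n(\alpha_2)|\le\Delta_n(m)\{M(\alpha_1,m)+M(\alpha_2,m)\}.
\end{equation}
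Hence, whenever $\Delta_n(m)<1$,
\begin{equation}\label{eq:oracle}
M(\alpha_m',m)\le\frac{1+\Delta_n(m)}{1-\Delta_n(m)}\ \min_{\alpha\in\cA_n}M(\alpha,m).
\end{equation}

Here is an informal account of the threshold. Under (S), the term $V(\alpha)/m$ comes from a band of frequencies of width $T_\alpha^{1-\beta}$ around $T_\alpha$, and has order $T_\alpha^{1-\beta-2\nu}/(m\alpha)$. The noise $U_n(a_\alpha)$ collects all frequencies above $T_\alpha$, and has order $T_\alpha^{1/2-2\nu}/(n\alpha)$. The second is negligible beside the first just when $(m/n)T_\alpha^{\beta-1/2}\to0$. Distant frequency bands contribute almost independently to the noise, so as $\alpha$ varies it behaves like a Brownian motion.

\section{Theory for $\scv_n(\alpha,m)$}

We begin with a bound that needs no further assumption on $f$ or $g$. Write $\ell=\log\log n$. In general we set
\begin{equation}\label{eq:K1}
J_n(\alpha)=K_n(\alpha)=\ell\,\|w_\alpha\|_1 .
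\end{equation}
When $h$ is bounded we may instead set
\begin{equation}\label{eq:K2}
J_n(\alpha)=\ell\,\|w_\alpha\|_\infty+\frac{\ell^2}n\|w_\alpha\|_1,\qquad K_n(\alpha)=J_n(\alpha)+\ell^{1/2}\|w_\alpha\|_2,
\end{equation}
and under (S) we always do so. In both cases $J_n$ and $K_n$ are nonincreasing in $\alpha$, and $J_n\le K_n\lesssim\ell/\alpha$ for $\alpha\le1$.

\begin{theorem}\label{thm:general}
There is a constant $C$ such that, with probability 1, for all large $n$, the following hold simultaneously for all $m\ge1$ and all $\alpha_1\le\alpha_2$ in $\cA_n$.
\begin{enumerate}[label=(\roman*)]
\item $|Z_n(\alpha_1)|\le C\{(K_n(\alpha_1)/n)^{1/2}+K_n(\alpha_1)/n\}$.
\item $|Z_n(\alpha_1)-Z_n(\alpha_2)|\le C\{(M(\alpha_2,m)K_n(\alpha_1)/n)^{1/2}+K_n(\alpha_1)/n\}$.
\item $\Delta_n(m)\le C(\varepsilon_n^{1/2}+\varepsilon_n)$, where $\varepsilon_n=\sup_{\alpha\in\cA_n}K_n(\alpha)/\{nM(\alpha,m)\}$.
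\end{enumerate}
\end{theorem}

From now on $m=m_n$ is a nonrandom sequence with $m\le n$ and $m\to\infty$. The first corollary contains Theorem~1 of Kent (2024), replacing $b_m^2$ by $b_m$ and $n^\delta$ by an iterated logarithm in its hypothesis.

\begin{corollary}\label{cor:kent}
Let $b_m$ and $r_m$ be positive sequences tending to zero. If $nb_mr_m^2/\log\log n\to\infty$, then \eqref{eq:kent} holds.
\end{corollary}

For the main result, assume (S) and define
\[
\tau=T_{1/n}=(c^{-1}\log n)^{1/\beta},\qquad \rho_n=\frac mn\,\tau^{\beta-1/2}\asymp\frac mn(\log n)^{1-1/(2\beta)} .
\]

\begin{theorem}\label{thm:threshold}
Assume (S). For each density $f\in L_2$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\rho_n\to0$.
\item $\Delta_n(m)\to0$ in probability.
\item $M(\alpha_m',m)/M_m^*\to1$ in probability.
\item $I_n\to0$ in probability.
\end{enumerate}
Moreover, the following hold with probability 1.
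\begin{enumerate}[label=(\roman*)]
\item If $\rho_n\ell^{1/2}\to0$, the three limits in (b)--(d) hold.
\item If $\liminf\rho_n\ell^{1/2}>0$, then $\limsup\Delta_n(m)>0$.
\item If $\rho_n\ell^{1/2}\to\infty$, then $\limsup(\log I_n)/\log n=A-1$.
\end{enumerate}
\end{theorem}

Kent's procedure multiplies $\alpha_m'$ by $b_n/b_m$ to return to sample size $n$, and his consistency results stop before this step. Because $m$ may now be close to $n$, we obtain a guarantee for the full-sample estimate with no rescaling. Let $F(T)=(2\pi)^{-1}\int_{|t|>T}|\tilde f(t)|^2\,dt$.

\begin{corollary}\label{cor:final}
Assume (S), $m/n\to0$ and $\rho_n\ell^{1/2}\to0$. Then, with probability 1, $I_n\le(1+o(1))M_m^*$. If also $\log m\sim\log n$ and $F$ is regularly varying at infinity, then with probability 1,
\[
\frac{\|f_n^{\alpha_m'}-f\|^2}{\inf_{\alpha>0}\E\|f_n^\alpha-f\|^2}\to1 .
\]
\end{corollary}

The choice $m=\lfloor n/\log n\rfloor$ meets these conditions for every $\beta$. Regular variation holds, for instance, for uniform, exponential and Laplace targets. For other targets, including normal mixtures, the first assertion applies together with $M_m^*\le(n/m)M_n^*$.

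We now describe what happens when $\rho_n$ does not vanish. Write $\alpha_m'=n^{-\hat u}$. Let $W$ be a standard Brownian motion and $\sigma^2=8\|h\|^2/\{\pi(4\nu-1)\}$. For $\rho\in(0,\infty]$, with $1/\infty=0$, set
\[
\Gamma(u)=\sigma W\big(u^{-(4\nu-1)/\beta}\big)+\frac{u^{-(2\nu+\beta-1)/\beta}}{\pi c\beta\rho},\qquad
\Lambda=\sup\big(\{1\}\cup\{u\in[1,A]:\Gamma(u)<0\}\big).
\]

\begin{theorem}\label{thm:limit}
Assume (S), and suppose that $\rho_n\to\rho\in(0,\infty]$, possibly along a subsequence. Then, along the same sequence,
\[
\max(\hat u,1)\xrightarrow{d}\Lambda,\qquad \frac{\log(1+I_n)}{\log n}\xrightarrow{d}\Lambda-1,
\]
and $\PP(I_n\le\epsilon)\to\PP(\Lambda=1)<1$ for every $\epsilon>0$. If $\rho=\infty$, the limit does not depend on $f$:
\begin{equation}\label{eq:arcsine}
\PP(\Lambda\le u)=\frac1\pi\arcsin\Big\{\Big(\frac uA\Big)^{(4\nu-1)/(2\beta)}\Big\}\quad(1\le u<A),\qquad\PP(\Lambda=A)=\frac12 .
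\end{equation}
\end{theorem}

Taking $m=n$ shows that ordinary cross-validation on $\cA_n$ gives a consistent estimate exactly when $\beta<1/2$, and that \eqref{eq:arcsine} applies when $\beta>1/2$.

\begin{example}[Normal and Cauchy errors]\label{ex:normal}
The threshold in probability is $n/(\log n)^{3/4}$ for normal errors and $n/(\log n)^{1/2}$ for Cauchy errors. The almost sure thresholds are smaller by the factor $(\log\log n)^{1/2}$. In both cases, ordinary cross-validation selects $\alpha=n^{-A+o(1)}$ with limiting probability $1/2$.

By contrast, \eqref{eq:kent} holds for every sequence $m\le n$ tending to infinity in Kent's two examples, where $f'\in L_2$, $r_m=(\log m)^{-2/\beta}$ and $b_m=1/(mr_m)$. To see this, take $\alpha\in[\lambda b_m,\mu b_m]$. Proposition~\ref{prop:basic}(iii) gives
\[
\frac{K_n(\alpha)}{nr_m}\lesssim\frac mn\Big\{\ell(\log m)^{-3/(2\beta)}+\frac{\ell^2}n\Big\}\to0,
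\]
as is seen by treating $m\le n^{1/2}$ and $m>n^{1/2}$ separately. It also gives $B(\alpha^{1/2})\le F(T_{\alpha^{1/2}}/2)+O(\alpha^\eta)\lesssim r_m$ for some $\eta>0$, while $V(\alpha^{1/2})/m\lesssim m^{-1/2}$. So $Z_n(\alpha)-Z_n(\alpha^{1/2})=o(r_m)$ by Theorem~\ref{thm:general}(ii). Finally, $|Z_n(\alpha^{1/2})|\lesssim\ell^{1/2}n^{-1/4}=o(r_m)$ by Theorem~\ref{thm:general}(i). These bounds are uniform in $\alpha$.
\end{example}

\begin{example}[Ordinary smooth errors]
Suppose $G(t)\asymp(1+|t|)^{-p}$ with $p>1$, as for Laplace errors. Then $g\in L_2$, so $h$ is bounded. With $T=\alpha^{-1/(p+2\nu)}$ we have $w_\alpha(t)\lesssim T^p(1+|t|/T)^{-2\nu}$ and $V(\alpha)\gtrsim T^{p+1}$, so $K_n/V\to0$ uniformly for $\alpha\le n^{-1/4}$. For $n^{-1/4}\le\alpha\le1$ we have $K_n/(nB)\lesssim\ell n^{-1/4}$. Hence $\sup_{m\le n}\Delta_n(m)\to0$ almost surely, which parallels the result of Hall and Meister (2007) for their estimator.
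\end{example}

\begin{remark}[The lower endpoint]
The divergence in Theorem~\ref{thm:limit} is caused by penalties far below $1/n$; on $[1/n,1]$, Theorem~\ref{thm:general}(i) gives $Z_n\to0$ uniformly under (S). On the other hand, for standard normal errors no choice of $m$ allows the lower endpoint to be dropped.

Indeed, fix $n\ge2$ and $m$, and let $\alpha=e^{-T^2}T^{-2\nu}$. Then $H_\alpha\ge1/2$ exactly on $[-T,T]$, which gives $|w_\alpha-\one\{|t|>T\}/(\alpha t^{2\nu})|\le2d_\alpha$. Therefore $\scv_n(\alpha,m)=-\frac2{\pi\alpha}\int_T^\infty t^{-2\nu}Q_n(t)\,dt+O(V(\alpha))$. For distinct observations, integration by parts and Proposition~\ref{prop:basic}(iv) yield
\[
e^{-T^2}\scv_n(\alpha,m)=\frac2\pi\binom n2^{-1}\sum_{j<k}\frac{\sin(T|Y_j-Y_k|)}{|Y_j-Y_k|}+O(1/T).
\]
The sum is odd, nonzero and almost periodic in $T$, so its lower limit as $T\to\infty$ is negative. Thus $\inf_{\alpha>0}\scv_n(\alpha,m)=-\infty$ almost surely.
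\end{remark}

\section{Appendix}

\subsection{Proofs of Results}

Write $S_n(\alpha)=\|f_n^\alpha-f^\alpha\|^2=(2\pi)^{-1}\int d_\alpha|\tilde P_n-\tilde h|^2$, which is nonincreasing in $\alpha$. Pathwise inequalities below hold for all large $n$ on the event of probability 1 in Lemma~\ref{lem:uniform}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) follows from \eqref{eq:hoeffding} and Lemma~\ref{lem:uniform}(i)--(ii). Since $1/m\lesssim M(\alpha_2,m)^{1/2}$, Lemma~\ref{lem:uniform}(ii)--(iii) give
\begin{equation}\label{eq:lin}
|L_n(a_{\alpha_1}+d_{\alpha_1}/m)-L_n(a_{\alpha_2}+d_{\alpha_2}/m)|\lesssim\{M(\alpha_2,m)J_n(\alpha_1)/n\}^{1/2}.
\end{equation}
Together with Lemma~\ref{lem:uniform}(i), this proves (ii).

For (iii), let $\alpha^*$ minimize $M(\cdot,m)$ on $\cA_n$, and take $z=Z_n(\alpha^*)-\|f\|^2$ in the definition of $\Delta_n(m)$. Apply \eqref{eq:lin} to the smaller and the larger of $\alpha$ and $\alpha^*$. At both points the MISE is at most $M(\alpha,m)$, so
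\begin{equation}\label{eq:Delta}
\Delta_n(m)\lesssim\Big\{\sup_{\alpha\in\cA_n}\frac{J_n(\alpha)}{nM(\alpha,m)}\Big\}^{1/2}+\sup_{\alpha\in\cA_n}\frac{|U_n(a_\alpha+d_\alpha/m)|}{M(\alpha,m)} .
\end{equation}
The right side is $\lesssim\varepsilon_n^{1/2}+\varepsilon_n$.
\end{proof}

Since $K_n(\alpha)+V(\alpha)\lesssim\ell/\alpha$, Theorem~\ref{thm:general}(i) and Lemma~\ref{lem:uniform}(iv) imply that, uniformly on $\cA_n$,
\begin{equation}\label{eq:crude}
|Z_n(\alpha)|\lesssim\Big(\frac\ell{n\alpha}\Big)^{1/2}+\frac\ell{n\alpha},\qquad S_n(\alpha)\lesssim\frac\ell{n\alpha}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:kent}]
We have $nb_m\to\infty$ and $b_m\to0$, so $[\lambda b_m,\mu b_m]\subset\cA_n$ eventually. On this interval $\ell/(n\alpha)=o(r_m^2)$, and \eqref{eq:crude} applies.
\end{proof}

For the rest of this subsection assume (S). We first collect facts common to the remaining proofs. For $\alpha=n^{-u}$, define
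\[
s_n(\alpha)=\frac{\tau^{1/2-2\nu}}{n\alpha},\qquad \Xi_n(u)=-\frac{U_n(a_\alpha+d_\alpha/m)}{s_n(\alpha)},\qquad\Gamma_n(u)=\Xi_n(u)+\frac{V(\alpha)}{ms_n(\alpha)} .
\]
Here $T_\alpha=u^{1/\beta}\tau$. Proposition~\ref{prop:basic}(iii)--(iv) give, uniformly for $u\in[1/4,A]$,
\begin{equation}\label{eq:scales}
\frac{J_n(\alpha)}n\lesssim\frac{\ell}{\tau^{1/2}}s_n(\alpha),\qquad\frac{K_n(\alpha)}n\lesssim\ell^{1/2}s_n(\alpha),\qquad\frac{V(\alpha)}{ms_n(\alpha)}\sim\frac{u^{-(2\nu+\beta-1)/\beta}}{\pi c\beta\rho_n}.
\end{equation}
For $u\in[0,1/4]$, Proposition~\ref{prop:basic}(i) gives
\begin{equation}\label{eq:large}
\frac{K_n(\alpha)}{nM(\alpha,m)}\lesssim\frac\ell{n\alpha^3}\le\ell n^{-1/4}.
\end{equation}
Note that $\ell\tau^{-1/2}\to0$. By Lemma~\ref{lem:uniform}(ii) and \eqref{eq:scales}, the linear term in \eqref{eq:hoeffding} is $o(s_n(\alpha)^{1/2})$, and hence $o(1+s_n(\alpha))$. Thus, uniformly for $u\in[1/4,A]$,
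\begin{align}
Z_n(\alpha)&=s_n(\alpha)\{\Xi_n(u)+o(1)\}+o(1),\label{eq:Zexp}\\
\scv_n(\alpha,m)+\|f\|^2&=B(\alpha)+s_n(\alpha)\{\Gamma_n(u)+o(1)\}+o(1).\label{eq:expansion}
\end{align}

Let $\underline\Gamma_n(u)=\min_{[u,A]}\Gamma_n$. For fixed $u\in(1,A]$ and $\eta,\delta>0$, we claim that for large $n$,
\begin{equation}\label{eq:sign}
\underline\Gamma_n(u)>\eta\ \Longrightarrow\ \hat u<u,\qquad\qquad\underline\Gamma_n(u)<-\eta\ \Longrightarrow\ \hat u>u-\delta .
\end{equation}
In the first case, \eqref{eq:expansion} makes the criterion at least $n^{u-1-o(1)}$ on $[n^{-A},n^{-u}]$, whereas it is bounded at $\alpha=1$. In the second case, \eqref{eq:expansion} makes its minimum at most $-n^{u-1-o(1)}$, whereas \eqref{eq:crude} makes the minimum at least $-C(1+\ell n^{\hat u-1})$. This proves \eqref{eq:sign}.

We prove Theorem~\ref{thm:limit} first, since it supplies the necessity in Theorem~\ref{thm:threshold}.

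\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\textbf{The penalty.} By Lemma~\ref{lem:fclt} and \eqref{eq:scales}, $\Gamma_n\to\Gamma$ in distribution in $C[1/4,A]$. So $\underline\Gamma_n(u)\to\underline\Gamma(u):=\min_{[u,A]}\Gamma$ in distribution. The limit has no atoms, because it is the sum of the normal variable $\sigma W(A^{-(4\nu-1)/\beta})$ and an independent variable. For $1\le u<A$, continuity gives $\{\underline\Gamma(u)\ge0\}=\{\Lambda\le u\}$. By \eqref{eq:sign}, for $1<u<u+\delta<A$,
\[
\PP(\underline\Gamma(u)>\eta)\le\liminf\PP(\hat u\le u)\le\limsup\PP(\hat u\le u)\le\PP(\underline\Gamma(u+\delta)\ge-\eta).
\]
Letting $\eta\downarrow0$ and then $\delta\downarrow0$ gives $\PP(\hat u\le u)\to\PP(\Lambda\le u)$. Hence $\max(\hat u,1)\to\Lambda$ in distribution.

\noindent\textbf{The size of the error.} We have $|I_n^{1/2}-S_n(\alpha_m')^{1/2}|\le\|f\|$. By \eqref{eq:crude}, $I_n\lesssim1+\ell n^{\hat u-1}$. For a lower bound, apply Lemma~\ref{lem:smallball} at the finitely many points $1,1+\delta,1+2\delta,\dots$ of $[1,A]$. Since $S_n$ is monotone, with probability tending to one we have $S_n(n^{-u})\ge n^{u-1-2\delta}$ for all $u\in[1,A]$. As $\delta$ is arbitrary, $\log(1+I_n)/\log n-(\hat u-1)_+\to0$ in probability. This proves the second limit. It also shows that $\limsup\PP(I_n\le\epsilon)\le\PP(\Lambda=1)\le\PP(\Gamma(A)\ge0)<1$.

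\noindent\textbf{The probability of success.} Fix $\eta>0$ and $\delta\in(0,3/4)$, and suppose $\underline\Gamma_n(1-\delta)>\eta$. Use \eqref{eq:expansion} for $u\ge1-\delta$. For $u\le1-\delta$, both $Z_n$ and $s_n$ are uniformly $o(1)$, by \eqref{eq:crude} and the definition of $s_n$. It follows that
\[
\scv_n(\alpha,m)+\|f\|^2\ge B(\alpha)+\tfrac12\eta s_n(\alpha)-o(1)\quad\text{uniformly on }\cA_n .
\]
At each fixed $\alpha$ the left side tends to $B(\alpha)$, so its minimum is at most $o(1)$. Hence $B(\alpha_m')+s_n(\alpha_m')=o(1)$. Since $\rho_n$ is bounded away from zero, Lemma~\ref{lem:uniform}(iv), \eqref{eq:scales} and \eqref{eq:crude} give $S_n(\alpha)\lesssim s_n(\alpha)+o(1)$ on $\cA_n$. Thus $I_n=o(1)$ on the event considered, and
\[
\liminf\PP(I_n\le\epsilon)\ge\PP(\underline\Gamma(1-\delta)>\eta).
\]
As $\eta,\delta\downarrow0$, the right side tends to $\PP(\underline\Gamma(1)>0)=\PP(\Lambda=1)$.

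\noindent\textbf{The case $\rho=\infty$.} By L\'evy's arcsine law, $W$ has no zero in $[x,y]$ with probability $(2/\pi)\arcsin\sqrt{x/y}$, and by symmetry it is positive there with half that probability. Take $x=A^{-(4\nu-1)/\beta}$ and $y=u^{-(4\nu-1)/\beta}$ to obtain $\PP(\Lambda\le u)$. Letting $u\uparrow A$ gives the atom at $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The minimum of $M(\cdot,m)$ over $\cA_n$ tends to zero. For $\alpha>1$ we have $M(\alpha,m)\ge B(1)$, and for $\alpha<n^{-A}$ we have $M(\alpha,m)\gtrsim V(n^{-A})/n\to\infty$. So the minimum over $\cA_n$ equals $M_m^*$ for large $n$, and (b) implies (c) by \eqref{eq:oracle}.

\noindent\textbf{Sufficiency.} By \eqref{eq:scales} and Proposition~\ref{prop:basic}(ii), $s_n(\alpha)\lesssim\rho_nM(\alpha,m)$ for $u\in[1/4,A]$. With \eqref{eq:large}, this gives
\begin{equation}\label{eq:eps}
\sup_{\alpha\in\cA_n}\frac{J_n(\alpha)}{nM(\alpha,m)}\lesssim\ell n^{-1/4}+\rho_n\ell\tau^{-1/2},\qquad\varepsilon_n\lesssim\ell n^{-1/4}+\rho_n\ell^{1/2}.
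\end{equation}
Assume (a). Then \eqref{eq:Delta} gives $\Delta_n(m)\lesssim o(1)+\rho_n\sup_{[1/4,A]}|\Xi_n|$. The supremum is bounded in probability by Lemma~\ref{lem:fclt}, so (b) and (c) hold. By Lemma~\ref{lem:uniform}(iv) and \eqref{eq:eps},
\[
I_n\le2B(\alpha_m')+2S_n(\alpha_m')\lesssim M(\alpha_m',m),
\]
which gives (d). If $\rho_n\ell^{1/2}\to0$, then $\varepsilon_n\to0$, so $\Delta_n(m)\to0$ almost surely by Theorem~\ref{thm:general}(iii). The same deductions now hold almost surely, which proves (i).

\noindent\textbf{Necessity.} If (a) fails, pass to a subsequence on which $\rho_n\to\rho\in(0,\infty]$. Theorem~\ref{thm:limit} shows that (d) fails, and that $\liminf\PP(\hat u>u)>0$ for some $u>1$. On this event $M(\alpha_m',m)\gtrsim V(n^{-u})/n\to\infty$. So (c) fails, and therefore (b) fails.

\noindent\textbf{Part (ii).} At $\alpha=n^{-A}$ we have $s_n(\alpha)\to\infty$ and $M(\alpha,m)+M(1,m)\asymp V(\alpha)/m\asymp s_n(\alpha)/\rho_n$. Also $Z_n(1)\to0$. By \eqref{eq:pair} and \eqref{eq:Zexp},
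\[
\Delta_n(m)\gtrsim\rho_n\{|\Xi_n(A)|-o(1)\}.
\]
By Lemma~\ref{lem:lil}, the right side is $\gtrsim\rho_n\ell^{1/2}$ infinitely often.

\noindent\textbf{Part (iii).} Now $1/\rho_n=o(\ell^{1/2})$. By Lemma~\ref{lem:lil} and \eqref{eq:scales}, $\Gamma_n(A)<-1$ for infinitely many $n$ of the form $n_k=(k!)^2$. Fix a small $\delta>0$. For these $n$, \eqref{eq:sign} eventually gives $\hat u>A-\delta$. By Lemma~\ref{lem:smallball} and the Borel--Cantelli lemma, $S_n(n^{-(A-\delta)})>n^{A-1-2\delta}$ for $n=n_k$ and all large $k$. Hence $\limsup(\log I_n)/\log n\ge A-1-2\delta$. The matching upper bound follows from \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:final}]
Since $m/n\to0$, Lemma~\ref{lem:uniform}(iv) and \eqref{eq:eps} give $S_n(\alpha)=o(M(\alpha,m))$ uniformly on $\cA_n$. By the triangle inequality and Theorem~\ref{thm:threshold}(i),
\begin{equation}\label{eq:IB}
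I_n=B(\alpha_m')+o(M_m^*),\qquad B(\alpha_m')\le M(\alpha_m',m)\sim M_m^* .
\end{equation}
This proves the first assertion.

For the second, Proposition~\ref{prop:basic}(iii) shows that for each $\delta\in(0,1)$ and some $\eta>0$, as $\alpha\to0$,
\[
(1-o(1))F((1+\delta)T_\alpha)\le B(\alpha)\le F((1-\delta)T_\alpha)+O(\alpha^\eta).
\]
A regularly varying function eventually exceeds some negative power, so $B(\alpha)\sim F(T_\alpha)$. Let $k$ be either $m$ or $n$, so that $k=n^{1-o(1)}$. Taking $\alpha=n^{-1+\delta}$ and letting $\delta\downarrow0$ gives $M_k^*\le(1+o(1))F(\tau)$. Conversely, any sequence of penalties with $M(\alpha,k)$ bounded has $\alpha\ge n^{-1-o(1)}$ by Proposition~\ref{prop:basic}(ii) and (iv), and so has $B(\alpha)\ge(1-o(1))F(\tau)$. Therefore $M_m^*$, $M_n^*$ and $B(\alpha_m')$ are all asymptotic to $F(\tau)$, and \eqref{eq:IB} finishes the proof.
\end{proof}

\subsection{Lemmas}

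Write $\|\xi\|_{(q)}=(\E|\xi|^q)^{1/q}$. For a bounded symmetric canonical kernel $\kappa$, let $\varsigma^2=\E\kappa(Y_1,Y_2)^2$, and let $\|\kappa\|_\op\le\varsigma$ be the norm of the associated integral operator on $L_2(h(y)\,dy)$.

Apart from classical inequalities, we use two published results. The first is the inequality of Gin\'e, Lata\l a and Zinn (2000, Theorem~3.3), in moment form and undecoupled by de la Pe\~na and Montgomery-Smith (1995). For $q\ge2$ and a universal $C$,
\begin{multline}\label{eq:glz}
\Big\|\sum_{j\ne k\le N}\kappa(Y_j,Y_k)\Big\|_{(q)}\le C\Big\{q^{1/2}N\varsigma+qN\|\kappa\|_\op\\
+q^{3/2}N^{1/2}\sup_x(\E\kappa(x,Y)^2)^{1/2}+q^2\|\kappa\|_\infty\Big\}.
\end{multline}
The second is due to Heyde and Brown (1970); see also Haeusler (1988). If $D_k$ are martingale differences for a filtration $(\mathcal F_k)$, with $\sum_k\E D_k^2=1$, and $\Phi$ is the standard normal distribution function, then
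\begin{equation}\label{eq:hb}
\sup_x\Big|\PP\Big(\sum_kD_k\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum_k\E D_k^4+\var\sum_k\E(D_k^2\mid\mathcal F_{k-1})\Big\}^{1/5}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $2\le q\le N^{1/2}$, $U^*(v)=\max_{2\le n\le N}n(n-1)|U_n(v)|$ and $L^*(v)=\max_{n\le N}n|L_n(v)|$. Then
\[
\|U^*(v)\|_{(q)}\lesssim Nq\|v\|_1,\qquad\|L^*(v)\|_{(q)}\lesssim(Nq)^{1/2}\|v\tilde h\|_1 .
\]
If $h$ is bounded, then also
\begin{align*}
\|U^*(v)\|_{(q)}&\lesssim Nq^{1/2}\|v\|_2+Nq\min(\|v\|_\infty,\|v\|_2)+q^2\|v\|_1,\\
\|L^*(v)\|_{(q)}&\lesssim(Nq)^{1/2}\|v\tilde h\|_2+q\|v\tilde h\|_1 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Both $n(n-1)U_n(v)$ and $nL_n(v)$ are martingales, so by Doob's inequality it suffices to take $n=N$. We have $\|\kappa_v\|_\infty\le4\|k_v\|_\infty\lesssim\|v\|_1$. This dominates every norm in \eqref{eq:glz} and gives the first bound.

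If $h$ is bounded, then $\sup_x\E k_v(x-Y)^2\le\|h\|_\infty\|v\|_2^2/(2\pi)$. By Jensen's inequality, $\varsigma^2\le\sup_x\E\kappa_v(x,Y)^2\lesssim\|v\|_2^2$. For $\phi,\psi$ in the unit ball of $L_2(h(y)\,dy)$, Plancherel's theorem gives
\[
\Big|\iint k_v(x-y)(\phi h)(x)(\psi h)(y)\,dx\,dy\Big|\le\|v\|_\infty\|\phi h\|\,\|\psi h\|\le\|v\|_\infty\|h\|_\infty .
\]
Passing from $k_v$ to $\kappa_v$ only centers $\phi$ and $\psi$, so
\begin{equation}\label{eq:op}
\|\kappa_v\|_\op\le\|h\|_\infty\|v\|_\infty .
\end{equation}
Now apply \eqref{eq:glz}, using $q^{3/2}N^{1/2}\le q^{1/2}N$.

The bounds for $L^*$ are the moment forms of Hoeffding's and Bernstein's inequalities, since $\|k_v*h\|_\infty\lesssim\|v\tilde h\|_1$ and $\E(k_v*h(Y))^2\le\|h\|_\infty\|v\tilde h\|_2^2/(2\pi)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
With $J_n,K_n$ as in \eqref{eq:K1}, or as in \eqref{eq:K2} if $h$ is bounded, the following hold with probability 1, for all large $n$ and all $\alpha$ and $\alpha_1\le\alpha_2$ in $\cA_n$.
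\begin{enumerate}[label=(\roman*)]
\item $|U_n(a_\alpha)|+|U_n(d_\alpha)|\lesssim K_n(\alpha)/n$.
\item $|L_n(a_\alpha)|+|L_n(d_\alpha)|\lesssim(J_n(\alpha)/n)^{1/2}$.
\item $|L_n(a_{\alpha_1}-a_{\alpha_2})|\lesssim(B(\alpha_2)J_n(\alpha_1)/n)^{1/2}$.
\item $S_n(\alpha)\lesssim(V(\alpha)+J_n(\alpha))/n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Take $N=2^r$, $N/2<n\le N$ and $q=4\log\log N$, so that $J_n\asymp J_N$ and $K_n\asymp K_N$. Lemma~\ref{lem:moments} gives the implications
\begin{align}
|v|\lesssim w_\alpha&\ \Longrightarrow\ \|U^*(v)\|_{(q)}\lesssim NK_N(\alpha),\label{eq:i1}\\
|v|\lesssim d_\alpha&\ \Longrightarrow\ \|U^*(v)\|_{(q)}\lesssim N\{V(\alpha)+J_N(\alpha)\},\label{eq:i2}\\
|v\tilde h|\lesssim w_\alpha^{1/2}\psi&\ \Longrightarrow\ \|L^*(v)\|_{(q)}\lesssim\{NJ_N(\alpha)\}^{1/2}\|\psi\|_2 .\label{eq:i3}
\end{align}
For \eqref{eq:i2} we used $d_\alpha\le w_\alpha$ and $q\|d_\alpha\|_2^2\le2\pi V(\alpha)\,q\|w_\alpha\|_\infty$. For \eqref{eq:i3} we used $\|v\tilde h\|_1\lesssim\|w_\alpha\|_1^{1/2}\|\psi\|_2$ and $\|v\tilde h\|_2\lesssim\|w_\alpha\|_\infty^{1/2}\|\psi\|_2$.

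Cover $\cA_n$ by the cells $[\alpha(i+1),\alpha(i)]$, where $\alpha(i)=e^{-i}$ and $0\le i\le A\log N$. By Proposition~\ref{prop:basic}(i), the functions $w_\alpha$, $d_\alpha$ and $1-H_\alpha$ change by bounded factors within a cell. Let a dot denote differentiation in $x=\log(1/\alpha)$. Then $\dot w=(1-H)w$ and $\dot H=H(1-H)$, whence
\begin{equation}\label{eq:dots}
\dot a_\alpha=2(1-H_\alpha)^2w_\alpha,\qquad\dot d_\alpha=2(1-H_\alpha)d_\alpha .
\end{equation}
For $v_\alpha$ equal to $a_\alpha$ or $d_\alpha$, linearity gives
\[
\sup_{\alpha\text{ in cell }i}U^*(v_\alpha-v_{\alpha(i)})\le\int_i^{i+1}U^*(\dot v_{e^{-x}})\,dx,
\]
and likewise for $L^*$. All of $a_\alpha,\dot a_\alpha,d_\alpha,\dot d_\alpha$ lie between $0$ and $2w_\alpha$, the last two are at most $2d_\alpha$, and $w_\alpha|\tilde h|\le w_\alpha^{1/2}|\tilde f|$. By Minkowski's inequality, the conclusions of \eqref{eq:i1} and \eqref{eq:i3}, with $\alpha=\alpha(i)$ and $\psi=|\tilde f|$, therefore hold for the suprema over cell $i$. So does the conclusion of \eqref{eq:i2} when $v_\alpha=d_\alpha$.

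For increments, let $\alpha_1\le\alpha_2$. Then
\[
0\le G(a_{\alpha_1}-a_{\alpha_2})=(H_{\alpha_1}-H_{\alpha_2})(2-H_{\alpha_1}-H_{\alpha_2})\le2H_{\alpha_1}(1-H_{\alpha_2}).
\]
So for $i\ge j$, the hypothesis of \eqref{eq:i3} holds for $v=a_{\alpha(i)}-a_{\alpha(j)}$, with $\alpha=\alpha(i)$ and $\psi=(1-H_{\alpha(j)})|\tilde f|$. By \eqref{eq:dots}, it holds with the same choices for $v=\dot a$ throughout cells $i$ and $j$. Hence the supremum of $L^*(a_{\alpha_1}-a_{\alpha_2})$ over this pair of cells has $\|\cdot\|_{(q)}$-norm $\lesssim\{NJ_N(\alpha(i))B(\alpha(j))\}^{1/2}$.

We have now bounded the $\|\cdot\|_{(q)}$-norms of $O((\log N)^2)$ variables. By Markov's inequality, each exceeds $e$ times its bound with probability at most $e^{-q}=(\log N)^{-4}$. The total probability is $O(r^{-2})$, so the Borel--Cantelli lemma gives (i)--(iii), as well as $|U_n(d_\alpha)|\lesssim(V(\alpha)+J_n(\alpha))/n$. Part (iv) follows from
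\[
S_n(\alpha)=n^{-2}\sum_{j,k}\kappa_{d_\alpha}(Y_j,Y_k)\le4V(\alpha)/n+|U_n(d_\alpha)|.\qedhere
\]
\end{proof}

The next lemma is the martingale calculation of Hall (1984), combined with \eqref{eq:hb}.

\begin{lemma}\label{lem:be}
Let $\kappa$ be bounded, symmetric and canonical, with $\varsigma>0$. The distribution function of $\sum_{j<k\le N}\kappa(Y_j,Y_k)$, scaled to variance one, differs from $\Phi$ by at most
\[
C\big\{(\|\kappa\|_\op^2+\|\kappa\|_\infty^2/N)/\varsigma^2\big\}^{1/5}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:be}]
The martingale differences $D_k=\sum_{j<k}\kappa(Y_j,Y_k)$ have total variance $\binom N2\varsigma^2$. Conditioning on $Y_k$ shows that $\E D_k^4\le3k^2\|\kappa\|_\infty^2\varsigma^2$. With $\kappa_2(x,y)=\E\kappa(x,Y)\kappa(y,Y)$, the sum of the conditional variances is
\[
\sum_j(N-j)\kappa_2(Y_j,Y_j)+2\sum_{i<j}(N-j)\kappa_2(Y_i,Y_j).
\]
The kernel $\kappa_2$ is canonical, so the terms are uncorrelated. We have $\E\kappa_2(Y,Y)^2\le\|\kappa\|_\infty^2\varsigma^2$. Since $\kappa_2$ is the kernel of the squared operator, $\E\kappa_2(Y_1,Y_2)^2\le\|\kappa\|_\op^2\varsigma^2$. The variance of the displayed sum is therefore at most $C(N^3\|\kappa\|_\infty^2+N^4\|\kappa\|_\op^2)\varsigma^2$. Normalize and apply \eqref{eq:hb}.
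\end{proof}

\begin{lemma}\label{lem:fclt}
Under (S), $\Xi_n$ converges in distribution in $C[1/4,A]$ to $u\mapsto\sigma W(u^{-(4\nu-1)/\beta})$, and the variances converge.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fclt}]
We have $\Xi_n(u)=-nU_n(v_{n,u})$, where $v_{n,u}=\tau^{2\nu-1/2}\alpha(a_\alpha+d_\alpha/m)$ and $\alpha=n^{-u}$. By Proposition~\ref{prop:basic}(iii), $\tau^{1/2}v_{n,u}(\tau s)$ is bounded by $C(1+|s|)^{-2\nu}$ uniformly in $u$, and $H_\alpha(\tau s)\to0$ for $|s|>u^{1/\beta}$. Hence
\[
\tau^{1/2}v_{n,u}(\tau s)\to\chi_u(s):=2s^{-2\nu}\one\{|s|>u^{1/\beta}\}\quad\text{in }L_2,
\]
and
\begin{equation}\label{eq:vnorms}
\|v_{n,u}\|_\infty\lesssim\tau^{-1/2},\qquad\|v_{n,u}\|_2\lesssim1,\qquad\|v_{n,u}\|_1\lesssim\tau^{1/2}.
\end{equation}

\noindent\textbf{Finite-dimensional laws.} Let $v_n$ be a fixed nontrivial linear combination of the $v_{n,u}$ at distinct points $u$, and let $\chi\ne0$ be the same combination of the $\chi_u$. Then
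\[
\E k_{v_n}(Y_1-Y_2)^2=\frac1{4\pi^2}\int|\tilde h(y)|^2\int v_n(t)v_n(t+y)\,dt\,dy\to\frac{\|h\|^2\|\chi\|^2}{2\pi}.
\]
Indeed, the inner integral is bounded, and it tends to $\|\chi\|^2$ by the substitution $t=\tau s$ and continuity of translation in $L_2$. The centering terms of $\kappa_{v_n}$ are $O(\|v_n\|_\infty\|\tilde h\|_1)=o(1)$, so $\E\kappa_{v_n}(Y_1,Y_2)^2$ has the same limit. Thus $\var(nU_n(v_n))\to\|h\|^2\|\chi\|^2/\pi$. By \eqref{eq:op} and \eqref{eq:vnorms}, the error in Lemma~\ref{lem:be} is $O(\tau^{-1/5})$. The limiting laws are therefore centered Gaussian, with covariance
\[
\frac{\|h\|^2}\pi\int\chi_u\chi_{u'}=\sigma^2\max(u,u')^{-(4\nu-1)/\beta}.
\]

\noindent\textbf{Tightness.} By \eqref{eq:dots}, the derivatives of $\alpha a_\alpha$ and $\alpha d_\alpha$ in $x=u\log n$ are $(2H_\alpha-3)\alpha d_\alpha$ and $(1-2H_\alpha)\alpha d_\alpha$. Since $\log n=c\tau^\beta$, Proposition~\ref{prop:basic}(iv) gives
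\[
\|\partial_uv_{n,u}\|_1\lesssim\tau^{\beta+2\nu-1/2}\alpha V(\alpha)\lesssim\tau^{1/2}.
\]
So $\|v_{n,u}-v_{n,u'}\|_1\lesssim\tau^{1/2}|u-u'|$, and then $\|v_{n,u}-v_{n,u'}\|_2^2\lesssim|u-u'|$ by \eqref{eq:vnorms}. Lemma~\ref{lem:moments} with $q=4$ yields $\E|\Xi_n(u)-\Xi_n(u')|^4\lesssim|u-u'|^2$, and Kolmogorov's criterion applies.
\end{proof}

\begin{lemma}\label{lem:lil}
Under (S) there is $c_1>0$ such that, with probability 1, $\Xi_n(A)\le-c_1(\log\log n)^{1/2}$ for infinitely many $n$ of the form $n_k=(k!)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lil}]
Split $\Xi_{n_k}(A)=\xi_k+\xi_k'$, where $\xi_k$ collects the pairs with both indices in $(n_{k-1},n_k]$. Distinct pairs are uncorrelated, so $\var\xi_k'\lesssim n_{k-1}/n_k=k^{-2}$. By Chebyshev's inequality and the Borel--Cantelli lemma, $|\xi_k'|\le1$ eventually.

The $\xi_k$ are independent, and their variances have a positive limit by Lemma~\ref{lem:fclt}. As in that proof, Lemma~\ref{lem:be} applies to $\xi_k$ with error $O((\log n_k)^{-1/(5\beta)})=O(k^{-1/(5\beta)})$. Choose $\vartheta>0$ with $\vartheta^2<\min\{1,1/(5\beta)\}$. For large $k$,
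\[
\PP\big(\xi_k\le-\vartheta(\var\xi_k\cdot\log k)^{1/2}\big)\ge\Phi(-\vartheta(\log k)^{1/2})-Ck^{-1/(5\beta)}\ge\tfrac12k^{-\vartheta^2}.
\]
These probabilities are not summable, so the events occur infinitely often. Finally, $\log\log n_k\sim\log k$.
\end{proof}

\begin{lemma}\label{lem:smallball}
Under (S), for fixed $u>0$ and $\delta\in(0,1)$,
\[
\PP\big(S_n(n^{-u})\le n^{u-1-\delta}\big)=O(n^{-\delta/4}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Let $\alpha=n^{-u}$, and let $\Pi$ be the probability measure with density $d_\alpha/(2\pi V(\alpha))$. Then
\[
S_n(\alpha)=\frac{V(\alpha)}n\int n|\tilde P_n-\tilde h|^2\,d\Pi .
\]
By the Riemann--Lebesgue lemma there is $t_0$ with $\var\cos(tY)\ge1/4$ for $|t|>t_0$. Since $d_\alpha\le1/G$ and $V(\alpha)\to\infty$, we have $\Pi([-t_0,t_0])\le1/4$ for large $n$. The classical Berry--Esseen theorem, applied to the real part of $\tilde P_n(t)$, gives
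\[
\sup_{|t|>t_0}\PP\big(n^{1/2}|\tilde P_n(t)-\tilde h(t)|\le n^{-\delta/4}\big)\lesssim n^{-\delta/4}.
\]
By Fubini's theorem and Markov's inequality, the set of $|t|>t_0$ at which this event occurs has $\Pi$-measure at most $1/4$, except with probability $O(n^{-\delta/4})$. Outside the exceptional event, $S_n(\alpha)\ge\frac12V(\alpha)n^{-1-\delta/2}$. This proves the lemma, since $V(\alpha)=n^{u-o(1)}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Cavalier, L. and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. \emph{Ann. Statist.} 34, 1653--1677.
\item Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. \emph{Canad. J. Statist.} 34, 431--452.
\item de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. \emph{Ann. Probab.} 23, 806--816.
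\item Gin\'e, E., Lata\l a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Golubev, Yu. (2010). On universal oracle inequalities related to high-dimensional linear models. \emph{Ann. Statist.} 38, 2751--2780.
\item Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16, 275--299.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Ann. Statist.} 35, 1535--1558.
\item Hesse, C. H. (1999). Data-driven deconvolution. \emph{J. Nonparametr. Stat.} 10, 343--373.
\item Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41, 2161--2165.
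\item Kent, D. (2024). Stabilized cross-validation of smoothness in density deconvolution. arXiv:2401.01478.
\item Kent, D. and Ruppert, D. (2024). Smoothness-penalized deconvolution (SPeD) of a density estimate. \emph{J. Amer. Statist. Assoc.} 119, 2407--2417.
\item Li, H. and Werner, F. (2020). Empirical risk minimization as parameter choice rule for general linear regularization methods. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56. arXiv:1703.07809.
\item Lucka, F., Proksch, K., Brune, C., Bissantz, N., Burger, M., Dette, H. and W\"ubbeling, F. (2018). Risk estimators for choosing regularization parameters in ill-posed problems: properties and limitations. \emph{Inverse Probl. Imaging} 12. arXiv:1701.04970.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
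\item Woodroofe, M. (1982). On model selection and the arc sine laws. \emph{Ann. Statist.} 10, 1182--1194.
\item Yang, R., Apley, D. W., Staum, J. and Ruppert, D. (2020). Density deconvolution with additive measurement errors using quadratic programming. \emph{J. Comput. Graph. Statist.} 29, 580--591.
\end{list}

\end{document}
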